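\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Image}{\operatorname{Im}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\xf}{x_{\textup{f}}}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\oprocend}{\hfill$\square$}

\begin{document}
\title{\bf A Short Derivation of Minimum-Energy Controls\\ from Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the formula of Baggio and Pasqualetti for the minimum-energy control of an unknown linear system in terms of experiments with different lengths and initial states. First, we obtain their representation of sampled trajectories by listing the linear combinations of experiments that start at a prescribed state. Then, we read off the formula as the point of an affine space nearest to the origin. The proof uses superposition and the Pythagorean theorem. It involves no powers of the state matrix, no controllability matrices, and no auxiliary optimization problem. Finally, we recover the alternative formula of the same authors, and describe what the first formula computes when the experimental inputs are rank deficient.
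\end{abstract}

\section{Introduction}
Direct data-driven methods compute control inputs from recorded experiments, with no intermediate model. For point-to-point control, Baggio and Pasqualetti \cite{BP} showed that it is enough to record the input and the two endpoint states of each experiment. The experiments may differ in length and initial state, and may all be shorter than the control horizon. The main result, \cite[Theorem 4.1]{BP}, is a closed-form expression of the minimum-energy input. It rests on a representation of sampled trajectories \cite[Theorem 3.1]{BP}, and comes with an alternative expression \cite[Theorem 4.2]{BP}.

Although these formulas contain only data, their proofs pass through the model: the state is expanded in terms of the system matrices, and each term is then matched with a product of data matrices. In this paper we prove all three theorems, under their original hypotheses, without this detour.

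\noindent\textbf{Related work.}
That linear combinations of sufficiently rich experiments give all trajectories is the principle behind the fundamental lemma \cite{WRMD}; see \cite[Lemma 2]{DT} and \cite{WDCT} for state-space and multi-experiment versions. Concatenation of data-based trajectories appears in \cite{MWRD,BA}, and is offered as intuition in \cite{BP}. For a single horizon, \cite[Lemma 3.2]{CP} separates free and forced responses through the kernels of the data matrices, with a proof based on the model response matrices. The right inverse that we use for this separation is the zero-gain case of the one in \cite[Theorem 2]{DT}.

The minimum-energy formula for a single horizon and a common initial state is due to \cite{BKP}, where it is derived by eliminating the constraint and differentiating the cost; more general quadratic costs are treated in \cite{BBP}. The orthogonality from which we deduce optimality is noted, as a property of that formula, in \cite[Remark 1]{BKP}. For heterogeneous data, we know of no proof other than the one in \cite{BP}.

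\noindent\textbf{Contribution.}
The formulas below belong to \cite{BP}, and our tools are standard. Our contribution is a shorter argument. It applies twice the fact that the solutions of a linear equation are a particular solution plus the kernel. The first application describes all transitions of the system, and the second all inputs that reach the target. Remark~\ref{rem:comparison} lists the steps of the original proof that become unnecessary. The asymptotic results for noisy data in \cite[Section V]{BP} are a separate matter and are not considered here.

\noindent\textbf{Organization.}
Section~\ref{sec:data} fixes the setting. Section~\ref{sec:repres} proves the representation of trajectories, and Section~\ref{sec:min-en} the two control formulas. Section~\ref{sec:conc} concludes.

\noindent\textbf{Notation.}
We write $\col(\cdot)$ for vertical stacking. The image, kernel, and Moore--Penrose pseudoinverse of a matrix $S$ are $\Image(S)$, $\Ker(S)$, and $S^\dag$. The columns of $K_S$ are any fixed basis of $\Ker(S)$. If this kernel is trivial, then $K_S$ has no columns, and matrix products over an empty inner dimension are zero. We use two basic properties of the pseudoinverse \cite{BG}: $SS^\dag$ is the orthogonal projector onto $\Image(S)$, and $\Image(S^\dag)\perp\Ker(S)$. By the first, if $S\xi=b$ is solvable, then its solution set is $S^\dag b+\Ker(S)$.

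\section{System and experimental data}\label{sec:data}
We study the system
\begin{align}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),
\end{align}
with state $x(t)\in\real^n$, input $u(t)\in\real^m$, and unknown $A$ and $B$. As in \cite{BP}, inputs are stacked backward in time: $u_T=\col(u(T-1),\dots,u(0))$. We write $x\xrightarrow{v}y$, and call $(x,v,y)$ a \emph{transition}, if the input sequence $v$ takes the state from $x$ to $y$. All we use about \eqref{eq:sys} is that, for sequences of a given length, $y$ is a linear function of $(x,v)$.

The data are $M$ triples $(U_k,X_{0,k},X_k)$, the $k$-th of which records $N_k$ experiments of length $T_k$. Corresponding columns of $X_{0,k}\in\real^{n\times N_k}$, $U_k\in\real^{mT_k\times N_k}$, and $X_k\in\real^{n\times N_k}$ are the initial state, the input, and the final state of one experiment.

\section{Data-based representation of sampled trajectories by superposition}\label{sec:repres}
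Fix $k_1,\dots,k_\ell\in\until{M}$, not necessarily distinct. Let $t_0=0$, $t_i=T_{k_1}+\dots+T_{k_i}$, and $T=t_\ell$. The \emph{sampled state} of a trajectory of \eqref{eq:sys} is $\col(x(t_0),\dots,x(t_\ell))$. For $i\in\until{\ell}$, define
\begin{align*}
\tilde U_i&=U_{k_i}K_{X_{0,k_i}},\qquad \tilde X_i=X_{k_i}K_{X_{0,k_i}},\\
Q_i&=X_{k_i}K_{U_{k_i}}(X_{0,k_i}K_{U_{k_i}})^\dag .
\end{align*}
We define two matrices $G$ and $H$ by their action on $\alpha=\col(\alpha_\ell,\dots,\alpha_1,\alpha_0)$, where $\alpha_0\in\real^n$ and, for $i\ge1$, $\alpha_i$ has $\dim\Ker(X_{0,k_i})$ entries:
\begin{align}\label{eq:GH}
\begin{split}
G\alpha&=\col(v_\ell,\dots,v_1),\quad v_i=\tilde U_i\alpha_i,\\
H\alpha&=\col(z_0,\dots,z_\ell),\quad z_i=Q_iz_{i-1}+\tilde X_i\alpha_i,
\end{split}
\end{align}
with $z_0=\alpha_0$. Written out, the block row of $H$ giving $z_i$ is
\begin{align*}
\big[\,0\ \cdots\ 0\ \ \tilde X_i\ \ Q_i\tilde X_{i-1}\ \cdots\ Q_i{\cdots}Q_2\tilde X_1\ \ Q_i{\cdots}Q_1\big],
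\end{align*}
so $G$ and $H$ are the matrices in \cite[Eqs. (4), (5)]{BP}. The next result is \cite[Theorem 3.1]{BP}, with its converse stated explicitly.

\begin{theorem}{\emph{\bfseries(Representation of inputs and sampled states)}}\label{thm:repres}
Let $\col(X_{0,k_i},U_{k_i})$ have full row rank for every $i\in\until{\ell}$. Then the pairs of input and sampled state of \eqref{eq:sys} are exactly the pairs $(G\alpha,H\alpha)$.
\end{theorem}

\begin{proof}
Fix $i$, drop the indices $i$ and $k_i$, and consider inputs of length $T_{k_i}$. By linearity, $(X_0g,Ug,Xg)$ is a transition for every $g$. Every transition has this form, because the rank condition makes $(X_0g,Ug)$ range over all pairs $(x,v)$. The pairs $(x,0)$ show that $X_0K_U$ is onto, so $R=K_U(X_0K_U)^\dag$ satisfies
\begin{align}\label{eq:R}
X_0R=I,\qquad UR=0,\qquad XR=Q.
\end{align}
Hence the solutions of $X_0g=x$ are the vectors $g=Rx+K_{X_0}a$. Substituting them into $Ug$ and $Xg$ gives
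\begin{align}\label{eq:step}
x\xrightarrow{v}y\iff \exists\, a:\ v=\tilde Ua,\ \ y=Qx+\tilde Xa .
\end{align}
Now, $\col(v_\ell,\dots,v_1)$ and $\col(z_0,\dots,z_\ell)$ are the input and sampled state of a trajectory if and only if $z_{i-1}\xrightarrow{v_i}z_i$ for all $i$. By \eqref{eq:step}, this says that \eqref{eq:GH} holds for some $\alpha$.
\end{proof}

In words, $Rx$ combines the experiments into one that starts at $x$ with zero input, while $K_{X_0}a$ combines them into one that starts at the origin. Each transition is a sum of two such combinations.

\begin{example}{\emph{\bfseries(Two experiment lengths)}}\label{ex:repres}
For the integrator $x(t+1)=x(t)+u(t)$, take $T_1=1$, $T_2=2$, and
\begin{gather*}
X_{0,1}=[1\ \ 1],\quad U_1=[1\ \ {-1}],\quad X_1=[2\ \ 0],\\
\col(X_{0,2},U_2)=I_3,\quad X_2=[1\ \ 1\ \ 1].
\end{gather*}
In the first dataset, $R=\col(\frac12,\frac12)$ averages the two experiments and $K_{X_{0,1}}=\col(1,-1)$ subtracts them. With $(k_1,k_2)=(1,2)$ and $K_{X_{0,2}}=\col(0,I_2)$, we find
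\begin{align*}
G=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&0&2&0\end{bmatrix},\quad
H=\begin{bmatrix}0&0&0&1\\0&0&2&1\\1&1&2&1\end{bmatrix}.
\end{align*}
The rows of $H$ give $x(0)$, $x(1)$, and $x(3)$.\oprocend
\end{example}

\section{Closed-form minimum-energy controls by orthogonal projection}\label{sec:min-en}

\subsection{Problem formulation}
Given $x_0,\xf\in\real^n$ and $T\ge1$, call $u\in\real^{mT}$ \emph{feasible} if $x_0\xrightarrow{u}\xf$. A \emph{minimum-energy input} $u_T^*$ is a feasible input of least Euclidean norm. We keep the two standing assumptions of \cite{BP}:
\begin{enumerate}
\item[(A1)] A feasible input exists.
\item[(A2)] $T=T_{k_1}+\dots+T_{k_\ell}$ for some $k_1,\dots,k_\ell$, which we fix.
\end{enumerate}
The system need not be controllable.

\subsection{Derivation of the data-driven expressions}
Let $\bar H$ consist of the first and last block rows of $H$, so that $\bar H\alpha=\col(z_0,z_\ell)$. We can now prove the main theorem, \cite[Theorem 4.1]{BP}.

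\begin{theorem}{\emph{\bfseries(Minimum-energy input from data)}}\label{thm:main}
Let $\col(X_{0,k_i},U_{k_i})$ have full row rank for every $i\in\until{\ell}$. Then there is exactly one minimum-energy input, namely
\begin{align}\label{eq:main}
u_T^*=\big(I-GK_{\bar H}(GK_{\bar H})^\dag\big)G\bar H^\dag\begin{bmatrix}x_0\\ \xf\end{bmatrix}.
\end{align}
\end{theorem}

\begin{proof}
Let $b=\col(x_0,\xf)$, $w=G\bar H^\dag b$, and $F=GK_{\bar H}$. By Theorem~\ref{thm:repres}, the feasible inputs are the vectors $G\alpha$ with $\bar H\alpha=b$. This equation is solvable by (A1), so its solution set is $\bar H^\dag b+\Image(K_{\bar H})$, and the feasible set is $w+\Image(F)$. The right-hand side of \eqref{eq:main} is $\hat u=w-FF^\dag w$, which lies in this set and is orthogonal to $\Image(F)$. Thus every feasible $u$ satisfies
\begin{align}\label{eq:pyth}
\|u\|_2^2=\|\hat u\|_2^2+\|u-\hat u\|_2^2,
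\end{align}
and $\hat u$ is the unique minimizer.
\end{proof}

In Example~\ref{ex:repres}, with $x_0=0$ and $\xf=6$, we have $w=\col(1,1,4)$, and $\Image(F)$ consists of the inputs whose entries sum to zero. Removing the component of $w$ in this subspace leaves $u_3^*=\col(2,2,2)$.

The alternative expression, \cite[Theorem 4.2]{BP}, comes from a particular choice of $a$ in \eqref{eq:step}.

\begin{theorem}{\emph{\bfseries(Second expression of the minimum-energy input)}}\label{thm:alt}
Under the hypotheses of Theorem~\ref{thm:main}, let $L_i=\tilde X_i\tilde U_i^\dag$ and
\begin{align*}
\hat C_T=\begin{bmatrix}L_\ell&Q_\ell L_{\ell-1}&\cdots&Q_\ell\cdots Q_2L_1\end{bmatrix}.
\end{align*}
Then
\begin{align}\label{eq:alt}
u_T^*=\hat C_T^\dag\,(\xf-Q_\ell\cdots Q_1x_0).
\end{align}
\end{theorem}

\begin{proof}
Every $v\in\real^{mT_{k_i}}$ occurs in a transition, so \eqref{eq:step} gives $v\in\Image(\tilde U_i)$. We may therefore take $a=\tilde U_i^\dag v$ in \eqref{eq:step}, which yields $x\xrightarrow{v}Q_ix+L_iv$ for all $x$. Composing these $\ell$ transitions, we obtain
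\begin{align*}
x(T)=Q_\ell\cdots Q_1x_0+\hat C_Tu_T.
\end{align*}
By (A1), the feasible set is then $\hat u+\Ker(\hat C_T)$, where $\hat u$ now denotes the right-hand side of \eqref{eq:alt}. Since $\hat u\perp\Ker(\hat C_T)$, identity \eqref{eq:pyth} holds again.
\end{proof}

\begin{remark}{\emph{\bfseries(Comparison with the original proof)}}\label{rem:comparison}
The proof of \eqref{eq:main} in \cite{BP} is also elementary, and it also uses that $X_{0,k_i}K_{U_{k_i}}$ is onto. In addition, it
\begin{enumerate}
\item[(i)] proves that each $\tilde U_i$, and hence $G$, has full row rank;
\item[(ii)] expands the sampled states in powers of $A$ and controllability matrices $C_{T_{k_i}}$;
\item[(iii)] proves $\tilde X_i=C_{T_{k_i}}\tilde U_i$ and $Q_i=A^{T_{k_i}}$, and substitutes these identities into the expansion;
\item[(iv)] takes existence and uniqueness of $u_T^*$ from the model-based theory;
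\item[(v)] describes the minimizers of $\|G\alpha\|_2^2$ subject to $\bar H\alpha=b$, by a calculation that is not displayed.
\end{enumerate}
None of these steps occurs in our proofs of Theorems~\ref{thm:repres} and~\ref{thm:main}. The substitution $g=Rx+K_{X_0}a$ replaces (i)--(iii), and gives both inclusions of Theorem~\ref{thm:repres} at once. Identity \eqref{eq:pyth} replaces (iv) and (v): it compares inputs directly, so the optimal coefficients $\alpha$, which need not be unique, are never computed.\oprocend
\end{remark}

\begin{remark}{\emph{\bfseries(Rank-deficient experimental inputs)}}\label{rem:rank}
Suppose only that each $X_{0,k_i}K_{U_{k_i}}$ is onto. Then \eqref{eq:R} still holds. Given any $x$ and any $v=Uh$, the vector $g=h+R(x-X_0h)$ satisfies $(X_0g,Ug)=(x,v)$. Hence the triples $(X_0g,Ug,Xg)$ are exactly the transitions with $v\in\Image(U)$. The rest of the proofs of Theorems~\ref{thm:repres} and~\ref{thm:main} then applies unchanged to the inputs $\col(v_\ell,\dots,v_1)$ with $v_i\in\Image(U_{k_i})$ for all $i$. If this class contains a feasible input, then \eqref{eq:main} returns its feasible input of least energy. In particular, \eqref{eq:main} is exact whenever $u_T^*$ belongs to the class, as observed in \cite{BKP} for a single horizon and zero initial state.\oprocend
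\end{remark}

\section{Conclusion}\label{sec:conc}
We have derived the trajectory representation and both minimum-energy formulas of \cite{BP} from the description \eqref{eq:step} of a single transition. Concatenating transitions gives the feasible inputs, and an orthogonal projection selects the optimal one. A natural next question is how the affine space of feasible inputs moves when the data are perturbed, since this would turn the same picture into error bounds for noisy experiments.

\end{document}
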